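\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dkl}{d_{\mathrm{KL}}}
\newcommand{\klp}{\mathrm{KL}^{+}_{\inf}}
\newcommand{\klm}{\mathrm{KL}^{-}_{\inf}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\mutilde}{\widetilde{\mu}}
\newcommand{\Qbar}{\overline{Q}}
\newcommand{\Qtilde}{\widetilde{Q}}
\newcommand{\Cpl}{C_n^{\mathrm{pl}}}
\newcommand{\Wpl}{W_n^{\mathrm{pl}}}
\newcommand{\wEB}{w_n^{\mathrm{EB}}}
\DeclareMathOperator{\arcosh}{arcosh}

\title{A short proof of the near-optimality of betting \\ confidence sets for bounded means}
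\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betting is a widely used way to build confidence intervals~(CIs) and confidence sequences~(CSs) for a bounded mean. \citet{SR23} showed that the widths of these sets nearly attain a lower bound given by inverse information projections. We give short, self-contained proofs of the three theorems of their paper, each in a stronger form.
\textbf{(i)}~A single Taylor expansion gives the exact limiting width of the betting CI with plug-in bets.
\textbf{(ii)}~Their bound for the mixture betting CI, stated for large samples and with high probability, holds for every data sequence and needs no concentration inequality.
\textbf{(iii)}~Their bound for the mixture betting CS holds with a universal constant and no assumption on the support.
The idea behind the nonasymptotic proofs is that each point of a betting confidence set is the mean of a distribution close to the empirical one. Averaging these distributions over the data, at a fixed time or a stopping time, produces a distribution equally close to the true one.
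\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the width of betting confidence sets for the mean $\mu$ of a distribution $P^*$ on $[0,1]$, given i.i.d.\ observations $X_1,X_2,\ldots$ from $P^*$. For $\alpha\in(0,1)$, a level-$(1-\alpha)$ confidence interval~(CI) is a set $C_n$, computed from the first $n$ observations, with $\mathbb{P}(\mu\in C_n)\ge1-\alpha$. A confidence sequence~(CS) satisfies the stronger requirement $\mathbb{P}(\forall n:\mu\in C_n)\ge 1-\alpha$. The width $|C_n|$ is the diameter of $C_n$, with $|\emptyset|=0$. We write $\sigma^2$ for the variance of $P^*$, $\Phat_n$ for the empirical distribution, and $\mu_Q$ for the mean of a distribution $Q$.

The betting method of \citet{WR24} retains a candidate mean $m$ unless a gambler betting against it has multiplied their wealth by $1/\alpha$. \citet{SR23} explained the good performance of this method through a complexity measure $R(P,x)$: the largest distance from $\mu$ to the mean of a distribution $Q$ with $\dkl(P,Q)<x$. They observed that no valid method has width below $R(P^*,x)$ with $x\approx\log(1/\alpha)/n$, in a sense recalled in Section~\ref{subsec:lower}. They also proved the following three theorems, whose terms are defined in Section~\ref{sec:prelim}.
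\begin{itemize}
\item \emph{Limiting width} (their Theorem~3.2). The betting CI $\Cpl$ with plug-in bets and the empirical Bernstein width $\wEB$ satisfy, almost surely,
\begin{equation}
\limsup_{n\to\infty}\sqrt n\,|\Cpl|\le\lim_{n\to\infty}\sqrt n\,\wEB=2\sigma\sqrt{2\log(2/\alpha)}. \label{eq:SR-limit}
\end{equation}
\item \emph{Near-optimality of the CI} (their Theorem~4.6). The mixture betting CI of level $1-\alpha/3$ satisfies
\begin{align}
|C_n|&\le2R\big(\Phat_n,\log(3n^2/\alpha)/n\big), \label{eq:SR-emp}\\
|C_n|&\le2R(P^*,b_1)+\frac{2}{n^2},\qquad b_1=\Big(1+\frac9{\sigma^2}\Big)\frac{\log(3n^2/\alpha)}{n}, \label{eq:SR-CI}
\end{align}
where \eqref{eq:SR-CI} holds for large $n$ with probability at least $1-\alpha$.
\item \emph{Near-optimality of the CS} (their Theorem~5.6). If the support of $P^*$ is a closed subinterval of $(0,1)$, there is a constant $C$ depending on $P^*$ such that the effective width of the mixture betting CS satisfies
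\begin{equation}
w_e(n)\le2R(P^*,b_2),\qquad b_2=\frac{2\log(n^2/\alpha)+2C}{n}. \label{eq:SR-CS}
\end{equation}
\end{itemize}

Their proofs of \eqref{eq:SR-CI} and \eqref{eq:SR-CS} follow the wealth of the bet that is log-optimal under $P^*$. For the CI, this takes a preliminary coarse interval, estimates of the optimal bet, a concentration inequality for the log wealth, and a union bound over a grid. For the CS, it takes a chain of comparisons between stopping times and a bound on an overshoot, which is where the support assumption enters.

The closest later work is that of \citet{Ora26}, who derives sharp asymptotic formulas for expected rejection times of mixture tests and converts them into expected times to reach a given width. His analysis also starts from the log-optimal bet. It identifies the effect of the prior, which ours does not. \citet{ARR25} bound the stopping times of power-one tests, \citet{DBJ25} study the asymptotic optimality of CIs, and \citet{MRSWW26} find the limiting width of the CI based on the best bet in hindsight.

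\paragraph{Overview of results.}
We prove \eqref{eq:SR-limit}--\eqref{eq:SR-CS} without ever introducing the log-optimal bet under $P^*$. To show that a number $w$ is at most $2R(P^*,x)$, it suffices to exhibit two distributions within divergence $x$ of $P^*$ whose means differ by $w$.

For the CI, two explicit perturbations of $P^*$ suffice (Theorem~\ref{thm:ci}). For the CS, the confidence set itself supplies the pair. As long as its width exceeds $w$, there are two distributions near the empirical distribution whose means differ by more than $w$. By Wald's identity and the convexity of relative entropy, their averages over the data are near $P^*$. This proves \eqref{eq:SR-CS} for every $P^*$, with $C=\log2$ (Theorem~\ref{thm:cs}). The asymptotic statement \eqref{eq:SR-limit} has a separate short proof, which also shows that the inequality is strict when $\sigma>0$ (Theorem~\ref{thm:limit}).

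Apart from elementary inequalities, these proofs quote only the strong law of large numbers and the joint convexity of relative entropy. In particular, we prove the regret bound and the one direction of duality that we need.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} gives the definitions and two lemmas. Sections~\ref{sec:limit}, \ref{sec:ci} and~\ref{sec:cs} state the three theorems and outline their proofs. Section~\ref{sec:discussion} discusses the lower bounds and a convention about the first bet, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

We first fix notation for information projections, then recall the two betting constructions, and finally state the lemmas behind the nonasymptotic results. All distributions are on $[0,1]$.

\subsection{Information projections}

Let $\klp(P,m)=\inf\{\dkl(P,Q):\mu_Q\ge m\}$, and define $\klm$ in the same way with $\mu_Q\le m$. For $x>0$, their inverses are
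\[
U(P,x)=\inf\{m:\klp(P,m)\ge x\},\qquad L(P,x)=\sup\{m:\klm(P,m)\ge x\}.
\]
Now $\klp(P,m)<x$ holds exactly when some $Q$ has $\mu_Q\ge m$ and $\dkl(P,Q)<x$, and similarly for $\klm$. Hence $U(P,x)$ and $L(P,x)$ are the supremum and infimum of $\{\mu_Q:\dkl(P,Q)<x\}$. We put
\[
D(P,x)=U(P,x)-L(P,x),\qquad R(P,x)=\max\{U(P,x)-\mu,\ \mu-L(P,x)\},
\]
where $\mu$ is always the mean of $P^*$. Both quantities are nondecreasing in $x$, and $D\le2R$. We will repeatedly use the implication
\begin{equation}
\dkl(P,Q^+)<x\ \text{ and }\ \dkl(P,Q^-)<x\quad\Longrightarrow\quad\mu_{Q^+}-\mu_{Q^-}\le D(P,x). \label{eq:pair}
\end{equation}

\subsection{Betting CIs and CSs}

\begin{definition}[Plug-in bets]
\label{def:plugin}
Let $\kappa=\log(2/\alpha)$, and let $\muhat_t$ be the sample mean, with $\muhat_0=0$. Set $V_0=1/4$, $tV_t=1/4+\sum_{i\le t}(X_i-\muhat_{i-1})^2$, and $\lambda_{t,n}=\sqrt{2\kappa/(nV_{t-1})}$. The plug-in betting CI is $\Cpl=\{m\in[0,1]:\Wpl(m)<1/\alpha\}$, where
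\[
\Wpl=\frac{W_n^++W_n^-}2,\qquad W_n^\pm(m)=\prod_{t=1}^n\big(1\pm\lambda_{t,n}(X_t-m)\big).
\]
With $\psi(\lambda)=-\log(1-\lambda)-\lambda$, the empirical Bernstein CI of \citet{WR24} has width
\[
\wEB=2\,\frac{\kappa+\sum_{t\le n}\psi(\lambda_{t,n})(X_t-\muhat_{t-1})^2}{\sum_{t\le n}\lambda_{t,n}}.
\]
\end{definition}

The mixture strategy is the universal portfolio of \citet{Cov91}. In each round it plays the wealth-weighted average of the constant bets $\lambda\in[-1/(1-m),1/m]$, so its wealth is the uniform average of their wealths. Following \citet{OJ24}, we substitute $u=m+\lambda m(1-m)\in[0,1]$, which turns the payoff $1+\lambda(x-m)$ into the function $f_u(x)$ below.

\begin{definition}[Mixture bets]
\label{def:mixture}
The mixture betting CI, and CS, is $C_n=\{m\in(0,1):W_n(m)<1/\alpha\}$, where
\[
W_n(m)=\int_0^1\prod_{t=1}^nf_u(X_t)\,du,\qquad f_u(x)=u\,\frac xm+(1-u)\,\frac{1-x}{1-m}.
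\]
\end{definition}

Extending $W_n$ to $m\in\{0,1\}$ by taking limits changes no width. Passing to running intersections can only reduce widths, so our bounds cover that variant too.

\begin{definition}[Effective width]
Let $T_w=\inf\{t\ge1:|C_t|\le w\}$. The effective width of a CS after $n$ observations is $w_e(n)=\inf\{w>0:\E[T_w]\le n\}$.
\end{definition}

\subsection{Witnesses and their averages}

Our bounds involve the radius
\[
\ell(t,\alpha)=\frac1t\log\frac{t+1}\alpha,\qquad t>0,\quad\alpha\in(0,1),
\]
which is decreasing in each argument.

\begin{lemma}[Witnesses]
\label{lem:witness}
Every $m\in C_n$ is the mean of a finitely supported distribution $Q$ with $\dkl(\Phat_n,Q)<\ell(n,\alpha)$.
\end{lemma}

We call $Q$ a \emph{witness} for $m$. This lemma is not new: it combines the regret bound of \citet{CO96} with one direction of the duality of \citet{HT10}, as \citet{SR23} do to obtain \eqref{eq:SR-emp}. The next lemma moves witnesses from $\Phat_n$ to $P^*$.

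\begin{lemma}[Averaging]
\label{lem:average}
Let $T\ge1$ be a bounded stopping time with $N=\E[T]$, and let $Q$ be a random distribution. Then the distribution $\Qbar=\E[TQ]/N$ satisfies
\[
\mu_{\Qbar}=\frac{\E[T\mu_Q]}N,\qquad \dkl(P^*,\Qbar)\le\frac{\E[T\,\dkl(\Phat_T,Q)]}N.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:background}. For constant $T$, the second is the same use of Jensen's inequality that explains the optimistic bias of sample-average optimization \citep{MMW99}. We do not know of an earlier application to the widths of betting confidence sets.

\section{Limiting width of the plug-in betting CI}
\label{sec:limit}

We start with the asymptotic result, which is independent of the two lemmas. It sharpens \eqref{eq:SR-limit} by computing the limit on the left.

\begin{theorem}
\label{thm:limit}
If $\sigma>0$, then almost surely
\[
\lim_{n\to\infty}\sqrt n\,|\Cpl|=\frac{2\sigma\arcosh(2/\alpha^2)}{\sqrt{2\log(2/\alpha)}}\;<\;2\sigma\sqrt{2\log(2/\alpha)}=\lim_{n\to\infty}\sqrt n\,\wEB.
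\]
If $\sigma=0$, then $\sqrt n\,|\Cpl|\to0$ almost surely.
\end{theorem}

\noindent\emph{Proof outline of Theorem~\ref{thm:limit}.}
At distance $h/\sqrt n$ from the bet-weighted sample mean, Taylor's formula shows that the wealth tends to $(\alpha/2)\cosh(h\sqrt{2\kappa}/\sigma)$. The wealth is convex in $m$, so this pointwise limit locates both endpoints, and no preliminary localization is needed. \citet{MRSWW26} analyze their CI on the same scale, using a uniform expansion. See Appendix~\ref{app:limit} for the proof.\hfill\qedsymbol

\section{Non-asymptotic width of the mixture betting CI}
\label{sec:ci}

We next bound the width of the set $C_n$ of Definition~\ref{def:mixture} at a fixed sample size.

\begin{theorem}
\label{thm:ci}
Let $n\ge1$, $\alpha\in(0,1)$ and $\ell=\ell(n,\alpha)$.
\begin{enumerate}[label=(\alph*)]
\item For every data sequence, $|C_n|\le D(\Phat_n,\ell)$.
\item If $\sigma>0$, then for every data sequence, $|C_n|\le D(P^*,3\ell/\sigma^2)$. If $8\ell\le\sigma^4$, then also $|C_n|\le R(P^*,3\ell/\sigma^2)$.
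\item $\E|C_n|\le D(P^*,\ell)$.
\end{enumerate}
\end{theorem}

To recover \eqref{eq:SR-emp} and \eqref{eq:SR-CI}, replace $\alpha$ by $\alpha/3$. For $n\ge2$ we then have $\ell\le\log(3n^2/\alpha)/n$ and $3\ell/\sigma^2\le b_1$. Since $D\le2R$, parts (a) and~(b) give both bounds with probability one, and without the term $2/n^2$. The case $n=1$ must be excluded from \eqref{eq:SR-emp}: for $P^*=\delta_{1/2}$, its two sides are $\sqrt{1-\alpha/3}$ and $1-\alpha/3$.

\begin{remark}
We have quoted \eqref{eq:SR-emp} and \eqref{eq:SR-CI} as they come out of the proof in \citet{SR23}. The printed theorem differs in two ways, and Theorem~\ref{thm:ci} covers both. First, it omits the division by $n$ in \eqref{eq:SR-emp}, which weakens the bound. Second, it has $R(P^*,b_1)+1/n^2$ on the right of \eqref{eq:SR-CI}, which strengthens it. Their definition of ``large $n$'' (their Appendix~C.2.4) includes the condition
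\[
3\sigma^4\sqrt{n\log(3n^2/(4\alpha))}\ge32\sqrt2\,J,\qquad J=\log(3n^c/\alpha),\quad c\approx1.8.
\]
Both $\log(3n^2/(4\alpha))$ and $n\ell(n,\alpha/3)$ are at most $2J$. The condition therefore gives $\sigma^4\ge\sigma^8\ge113J/n\ge8\ell(n,\alpha/3)$, and the second claim of~(b) applies.
\end{remark}

\begin{remark}
Concentration is unnecessary in (b) because the factor $1/\sigma^2$ in the radius cancels the dependence on the variance, leaving a bound of Hoeffding order. Part~(c) is an addition, and is not needed for \eqref{eq:SR-CI}. It has no such factor, and its radius exceeds $\log(1/\alpha)/n$ by only $\log(n+1)/n$.
\end{remark}

\noindent\emph{Proof outline of Theorem~\ref{thm:ci}.}
Part (a) restates Lemma~\ref{lem:witness}, and (c) follows by averaging the witnesses. For (b), any two witnesses are close in total variation, so $|C_n|\le\sqrt{1-e^{-2\ell}}$. We realize this gap near $P^*$ either by a linear tilt or by moving mass to $0$ and $1$. See Appendix~\ref{app:ci} for the proof.\hfill\qedsymbol

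\section{Non-asymptotic width of the mixture betting CS}
\label{sec:cs}

We now regard $(C_n)_{n\ge1}$ as a CS and bound its effective width.

\begin{theorem}
\label{thm:cs}
For every distribution $P^*$ on $[0,1]$, every $n\ge1$ and every $\alpha\in(0,1)$,
\[
w_e(n)\le D\Big(P^*,\frac1n\log\frac{2(n+1)}{\alpha^2}\Big)
\qquad\text{and}\qquad
\min\Big\{w_e(n),\frac12\Big\}\le D\Big(P^*,\frac1n\log\frac{2(n+1)}{\alpha}\Big).
\]
\end{theorem}

Since $2(n+1)\le4n^4$ and $D\le2R$, the first bound implies \eqref{eq:SR-CS} with $C=\log2$.

\begin{remark}
The second bound controls $w_e(n)$ as soon as its right side is below $1/2$. It has coefficient one on $\log(1/\alpha)$, where $b_2$ has coefficient two. In the original proof that factor comes from adding the expected stopping times for the two endpoints. Here one stopping time serves both.
\end{remark}

\noindent\emph{Proof outline of Theorem~\ref{thm:cs}.}
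One step before $T_w$, there are two witnesses whose means differ by more than $w$. We incorporate the last observation into both while keeping the gap at least $w$. This costs at most $\log(1/(1-w))$ in total divergence, whatever that observation is. Lemma~\ref{lem:average} and \eqref{eq:pair} then bound $w$. See Appendix~\ref{app:cs} for the proof.\hfill\qedsymbol

\section{Discussion and extensions}
\label{sec:discussion}

The two points below complete the comparison with \citet{SR23}. Neither is used in the proofs of our theorems.

\subsection{The matching lower bounds}
\label{subsec:lower}

For completeness, we recall the argument for their Propositions~4.3 and~5.4, which is already short. Put $a(n,\alpha)=\log\big((1-\alpha)^{1-\alpha}\alpha^{2\alpha-1}\big)/n$, and suppose that it is positive, which forces $\alpha<1/2$. Take any CI whose width is at most $w$ almost surely under $P^*$, and set $T=n$. Alternatively, take any CS with $\E[T_w]\le n$, and set $T=T_w$.

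If $|\mu_Q-\mu|>w$, then the event $\{T<\infty,\ \mu_Q\notin C_T\}$ has probability at least $1-\alpha$ under $P^*$ and at most $\alpha$ under $Q$. By Wald's identity and data processing, $\E[T]\,\dkl(P^*,Q)$ is at least the binary relative entropy between these two probabilities \citep[see][]{KCG16}. Thus
\[
n\,\dkl(P^*,Q)\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge n\,a(n,\alpha),
\]
and so $w\ge R(P^*,a(n,\alpha))$. For CIs this argument requires an almost sure bound on the width, which is what Theorem~\ref{thm:ci}(b) provides.

\subsection{The first bet}

\citet{SR23} define the mixture bets by the weighted-average formula, but also set the first bet to zero, which disagrees with the formula unless $m=1/2$. We have followed the formula, as their theorems require. With a zero first bet, the regret is not bounded uniformly in $m$, and \eqref{eq:SR-CS} fails for $n=1$ and $\mu=1/2$. Even under that convention, our arguments give \eqref{eq:SR-CI} for all $n\ge2$, and \eqref{eq:SR-CS} with $C=\log2$ for all $n\ge5$. Appendix~\ref{app:first} lists the changes.

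\section{Conclusion}
\label{sec:conclusion}

The near-optimality of betting confidence sets can be proved directly from the definition of the information projection, by exhibiting pairs of distributions near $P^*$. This removes the concentration argument, the large-sample condition and the support assumption from the original nonasymptotic results.

Two questions seem natural. Lemma~\ref{lem:average} is not specific to one dimension, so it may help to match the multivariate lower bounds of \citet{SR23}. It would also be interesting to know whether averaging can recover the iterated-logarithm terms that \citet{Ora26} obtains for priors concentrated near the zero bet.

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2025)]{ARR25}
S.~Agrawal, A.~Ram, and A.~Ramdas.
On stopping times of power-one sequential tests: tight lower and upper bounds.
arXiv:2504.19952, 2025.

\bibitem[Bretagnolle and Huber(1979)]{BH79}
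J.~Bretagnolle and C.~Huber.
Estimation des densit\'es: risque minimax.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 47:119--137, 1979.

\bibitem[Cover(1991)]{Cov91}
T.~M. Cover.
Universal portfolios.
\emph{Mathematical Finance}, 1(1):1--29, 1991.

\bibitem[Cover and Ordentlich(1996)]{CO96}
T.~M. Cover and E.~Ordentlich.
Universal portfolios with side information.
\emph{IEEE Transactions on Information Theory}, 42(2):348--363, 1996.

\bibitem[Deep et~al.(2025)]{DBJ25}
V.~Deep, A.~Bassamboo, and S.~Juneja.
Asymptotic optimality theory of confidence intervals of the mean.
arXiv:2501.19126, 2025.

\bibitem[Honda and Takemura(2010)]{HT10}
J.~Honda and A.~Takemura.
An asymptotically optimal bandit algorithm for bounded support models.
In \emph{Conference on Learning Theory}, 2010.

\bibitem[Kaufmann et~al.(2016)]{KCG16}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
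\emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.

\bibitem[Mak et~al.(1999)]{MMW99}
W.-K. Mak, D.~P. Morton, and R.~K. Wood.
Monte Carlo bounding techniques for determining solution quality in stochastic programs.
\emph{Operations Research Letters}, 24:47--56, 1999.

\bibitem[Ming et~al.(2026)]{MRSWW26}
J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith.
Combining e-values using demi-supermartingales.
arXiv:2603.10329, 2026.

\bibitem[Orabona(2026)]{Ora26}
F.~Orabona.
Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization.
arXiv:2610.25821, 2026.

\bibitem[Orabona and Jun(2024)]{OJ24}
F.~Orabona and K.-S. Jun.
Tight concentrations and confidence sequences from the regret of universal portfolio.
\emph{IEEE Transactions on Information Theory}, 70(1):436--455, 2024.

\bibitem[Polyanskiy and Wu(2025)]{PW25}
Y.~Polyanskiy and Y.~Wu.
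\emph{Information Theory: From Coding to Learning}.
Cambridge University Press, 2025.

\bibitem[Ram and Ramdas(2026)]{RR26}
A.~Ram and A.~Ramdas.
An asymptotic law of the iterated logarithm for $\mathrm{KL}_{\inf}$.
arXiv:2602.05259, 2026.

\bibitem[Shekhar and Ramdas(2023)]{SR23}
S.~Shekhar and A.~Ramdas.
On the near-optimality of betting confidence sets for bounded means.
arXiv:2310.01547, 2023.

\bibitem[Waudby-Smith and Ramdas(2024)]{WR24}
I.~Waudby-Smith and A.~Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society, Series B}, 86(1):1--27, 2024.

\end{thebibliography}

\appendix

\section{Background and proofs of the two lemmas}
\label{app:background}

\begin{fact}[Joint convexity]
\label{fact:convex}
If $P$ and $Q$ are random distributions on $[0,1]$, then $\dkl(\E P,\E Q)\le\E\,\dkl(P,Q)$.
\end{fact}

This is the textbook fact that conditioning increases divergence \citep{PW25}.

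\subsection{Proof of Lemma~\ref{lem:witness}}

Let $G(u)=\prod_{t\le n}f_u(X_t)$. Expanding the product writes $G$ as a nonnegative combination of the polynomials $\binom nku^k(1-u)^{n-k}$. Each of them is at most $1$ on $[0,1]$ and has integral $1/(n+1)$. Hence, for $m\in C_n$,
\[
\max_{[0,1]} G\le(n+1)W_n(m)<(n+1)/\alpha.
\]

Let $u$ be the smallest maximizer of $G$. Since $G(u)\ge G(m)=1$, every $f_u(X_t)$ is positive. For $v\in\{0,1\}$, the derivative of $\log G$ along the segment from $u$ to $v$ is nonpositive at $u$, that is, $\sum_{t\le n}\big(f_v(X_t)/f_u(X_t)-1\big)\le0$. In terms of the measure $\nu=\frac1n\sum_{t\le n}\delta_{X_t}/f_u(X_t)$, these two inequalities read
\[
\int x\,d\nu\le m,\qquad\int(1-x)\,d\nu\le1-m.
\]
Add mass to $\nu$ at $1$ and at $0$ until both are equalities. The result is a probability measure $Q\ge\nu$ with mean $m$, and $\dkl(\Phat_n,Q)\le\frac1n\log G(u)<\ell(n,\alpha)$.\hfill\qedsymbol

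\medskip
For fixed $m$, this witness is a measurable function of the data. Since $C_n$ is open, whenever we need two points of $C_n$ separated by more than a given amount, we take the first such pair in a fixed enumeration of rational pairs. All random distributions below are therefore measurable.

\subsection{Proof of Lemma~\ref{lem:average}}

The formula for the mean is linearity. Let $\E'[\,\cdot\,]=\E[T\,\cdot\,]/N$, which is the expectation under a probability measure. The event $\{T\ge t\}$ is independent of $X_t$, so for every Borel set $A$ we have Wald's identity
\[
\E'[\Phat_T(A)]=\frac1N\sum_{t\ge1}\mathbb{P}(T\ge t,\ X_t\in A)=P^*(A).
\]
Thus $\E'\Phat_T=P^*$ and $\E'Q=\Qbar$. Apply Fact~\ref{fact:convex} with $\E'$.\hfill\qedsymbol

\section{Proof of the limiting width (Theorem~\ref{thm:limit})}
\label{app:limit}

Suppose $\sigma>0$. Fix a sample path on which $\muhat_n\to\mu$ and $\frac1n\sum_{t\le n}(X_t-\mu)^2\to\sigma^2$. By the strong law, almost every path has these properties.

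\paragraph{Step 1: The bets.}
Changing the terms of a sequence by $o(1)$ does not change the limit of its averages. Hence $V_t\to\sigma^2$, and the numbers $a_t=\sqrt n\,\lambda_{t,n}$, which do not depend on $n$, converge to $a=\sqrt{2\kappa}/\sigma$. In particular, $\max_{t\le n}\lambda_{t,n}=O(n^{-1/2})$. For the same reason,
\[
\frac1n\sum_{t\le n}a_t\to a,\qquad
\mutilde_n\coloneqq\frac{\sum_{t\le n}a_tX_t}{\sum_{t\le n}a_t}\to\mu,\qquad
\frac1{2n}\sum_{t\le n}a_t^2(X_t-\mu)^2\to\frac{a^2\sigma^2}2=\kappa.
\]
The last limit is unchanged if $\mu$ is replaced by $\muhat_{t-1}$, or by any $m_n\to\mu$. Since $\psi(\lambda)=\lambda^2/2+O(\lambda^3)$, we get $\sqrt n\,\wEB\to4\kappa/a=2\sigma\sqrt{2\kappa}$.

\paragraph{Step 2: The wealth.}
Fix $h\in\mathbb{R}$ and let $m_n=\mutilde_n+h/\sqrt n$, which lies in $(0,1)$ for large $n$. From $\log(1+y)=y-y^2/2+O(|y|^3)$,
\[
\log W_n^\pm(m_n)=\mp\frac hn\sum_{t\le n}a_t-\frac1{2n}\sum_{t\le n}a_t^2(X_t-m_n)^2+O(n^{-1/2})\;\longrightarrow\;\mp ah-\kappa.
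\]
So $\Wpl(m_n)\to(\alpha/2)\cosh(ah)$. This limit is below $1/\alpha$ if $|h|<h^*\coloneqq\arcosh(2/\alpha^2)/a$, and above $1/\alpha$ if $|h|>h^*$.

For large $n$, each $W_n^\pm$ is a product of positive affine functions on $[0,1]$ whose slopes have the same sign, so it is convex. Hence $\Cpl$ is an interval. For $0<h'<h^*<h''$, this interval eventually contains $\mutilde_n\pm h'/\sqrt n$ and excludes $\mutilde_n\pm h''/\sqrt n$. Therefore $\sqrt n\,|\Cpl|\to2h^*$. Finally, $\arcosh(2/\alpha^2)<\log(4/\alpha^2)=2\kappa$, so $2h^*<4\kappa/a$.

\paragraph{The case $\sigma=0$.}
Here $X_t=\mu$ and $tV_t=1/4+\mu^2$, so the bets $\lambda_{t,n}$ with $t>n/2$ are bounded away from zero. On expanding $\Wpl$, the odd powers of $\mu-m$ cancel and the even powers have nonnegative coefficients. Thus $\Wpl(m)\ge(\mu-m)^2\sum_{s<t\le n}\lambda_{s,n}\lambda_{t,n}$, and $|\Cpl|=O(1/n)$.\hfill\qedsymbol

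\section{Proof of the CI bound (Theorem~\ref{thm:ci})}
\label{app:ci}

Part (a) follows from Lemma~\ref{lem:witness} and \eqref{eq:pair}. Steps 1 and~2 prove~(b), and Step~3 proves~(c).

\paragraph{Step 1: A bound that does not depend on the data.}
We use the argument of \citet{BH79}. Take two points of $C_n$. Let $q^\pm$ be the mass functions of their witnesses, $\tau$ the total variation distance between the witnesses, and $p$ the mass function of $\Phat_n$. By Jensen's inequality and Cauchy--Schwarz,
\[
e^{-\ell}\le\exp\Big(\sum_{p>0}p\log\frac{\sqrt{q^+q^-}}p\Big)\le\sum\sqrt{q^+q^-}
\le\Big(\sum\min(q^+,q^-)\sum\max(q^+,q^-)\Big)^{1/2}=\sqrt{1-\tau^2}.
\]
The means of the witnesses differ by at most $\tau$. Hence
\[
|C_n|\le w\coloneqq\sqrt{1-e^{-2\ell}},\qquad\text{and}\qquad w^2\le2\ell.
\]

\paragraph{Step 2: Two distributions near $P^*$ with gap $w$.}
We use a linear tilt, as \citet{RR26} do for the empirical distribution. For $|\theta|\le1/2$, let $dQ_\theta=(1+\theta(x-\mu))\,dP^*$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
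\[
\mu_{Q_\theta}=\mu+\theta\sigma^2,\qquad\dkl(P^*,Q_\theta)\le\theta^2\sigma^2.
\]
If $w\le\sigma^2$, take $\theta=\pm w/(2\sigma^2)$. The two means differ by $w$, and each divergence is at most $w^2/(4\sigma^2)<3\ell/\sigma^2$.

If $w>\sigma^2$, take instead $(1-w)P^*+w\delta_1$ and $(1-w)P^*+w\delta_0$. The means again differ by $w$. Using $\sigma^2\le1/4$, each divergence is at most
\[
\log\frac1{1-w}=2\ell+\log(1+w)\le2\ell+w\le2\ell+\frac{w^2}{\sigma^2}<\frac{3\ell}{\sigma^2}.
\]
In both cases \eqref{eq:pair} gives $w\le D(P^*,3\ell/\sigma^2)$.

If $8\ell\le\sigma^4$, then $\theta=w/\sigma^2$ is at most $1/2$. This tilt has mean $\mu+w$ and divergence at most $w^2/\sigma^2<3\ell/\sigma^2$, so $w\le R(P^*,3\ell/\sigma^2)$.

\paragraph{Step 3: The expected width.}
Fix $\epsilon>0$. Choose witnesses $Q^\pm$ with $\mu_{Q^+}-\mu_{Q^-}>|C_n|-\epsilon$, taking $Q^\pm=\Phat_n$ if $C_n$ is empty. By Lemma~\ref{lem:average} with $T=n$, their averages satisfy $\dkl(P^*,\Qbar^\pm)<\ell$, and the means of the averages differ by at least $\E|C_n|-\epsilon$. Apply \eqref{eq:pair} and let $\epsilon\downarrow0$.\hfill\qedsymbol

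\section{Proof of the CS bound (Theorem~\ref{thm:cs})}
\label{app:cs}

Since $W_1(m)=\frac{X_1}{2m}+\frac{1-X_1}{2(1-m)}$, every $m\in C_1$ satisfies $m>\alpha X_1/2$ and $1-m>\alpha(1-X_1)/2$. So $|C_1|\le1-\alpha/2$ always, and therefore $w_e(n)\le1-\alpha/2$.

Fix $w$ with $0<w<w_e(n)$. Then $\E[T_w]>n$. By monotone convergence, there is an integer $k$ such that $T=\min\{T_w,k\}$ has $N=\E[T]>n$.

\paragraph{Step 1: Two distributions near $\Phat_T$ with gap $w$.}
If $T\ge2$, then $|C_{T-1}|>w$. Lemma~\ref{lem:witness} gives witnesses $Q^\pm$ with
\[
\mu_{Q^+}-\mu_{Q^-}>w,\qquad(T-1)\,\dkl(\Phat_{T-1},Q^\pm)\le\log(T/\alpha).
\]
Define distributions $\Qtilde^\pm$ by
\[
T\Qtilde^+=(T-1)Q^++(1-w)\delta_{X_T}+w\delta_1,\qquad
T\Qtilde^-=(T-1)Q^-+(1-w)\delta_{X_T}+w\delta_0,
\]
where terms with the factor $T-1$ are absent if $T=1$. Then $\mu_{\Qtilde^+}-\mu_{\Qtilde^-}\ge w$. Also $T\Phat_T=(T-1)\Phat_{T-1}+\delta_{X_T}$, so Fact~\ref{fact:convex}, applied to this two-term mixture, gives
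\[
T\,\dkl(\Phat_T,\Qtilde^\pm)\le\log\frac T\alpha+\log\frac1{1-w}.
\]

\paragraph{Step 2: Average.}
Apply Lemma~\ref{lem:average} to $\Qtilde^\pm$. The means of the resulting distributions $\Qbar^\pm$ differ by at least $w$. Since $\E\log T\le\log N$ and $N>n$,
\[
\dkl(P^*,\Qbar^\pm)\le\frac1N\log\frac N{\alpha(1-w)}<\ell\big(N,\alpha(1-w)\big)<\ell\big(n,\alpha(1-w)\big).
\]
By \eqref{eq:pair}, $w\le D\big(P^*,\ell(n,\alpha(1-w))\big)$. For the first bound of the theorem, use $1-w\ge\alpha/2$ and let $w\uparrow w_e(n)$. For the second, let $w\uparrow\min\{w_e(n),1/2\}$ and use $1-w\ge1/2$.\hfill\qedsymbol

\section{Details for a zero first bet}
\label{app:first}

Suppose the first bet is zero and the later bets follow the mixture formula. For $n\ge2$, the wealth is then $\int_0^1\prod_{t=2}^nf_u(X_t)\,\pi(u)\,du$, where the density $\pi(u)\propto f_u(X_1)$ is a convex combination of $2u$ and $2(1-u)$. Each polynomial $\binom{n-1}ku^k(1-u)^{n-1-k}$ has integral at least $2/(n(n+1))\ge n^{-2}$ against $\pi$. So Lemma~\ref{lem:witness}, and with it Theorem~\ref{thm:ci}, holds with $\Phat_n$ replaced by the empirical distribution of $X_2,\ldots,X_n$ and with $\ell$ replaced by
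\[
\ell'=\frac{\log(n^2/\alpha)}{n-1}\le\frac{2\log(n^2/\alpha)}n.
\]
After replacing $\alpha$ by $\alpha/3$ we still have $3\ell'/\sigma^2\le b_1$, which gives \eqref{eq:SR-CI}.

For the CS, let $n\ge5$ and $0<w<w_e(n)$. Step~1 of Appendix~\ref{app:ci} gives $w_e(n)\le\sqrt{1-e^{-2\ell'}}$, so $(1-w)^{-2}\le4e^{4\ell'}\le4n^2/\alpha$. Since now $|C_1|=1$, the stopping time of Appendix~\ref{app:cs} satisfies $T\ge2$. Give the witnesses weight $T-2$, and incorporate $X_1$ in the same way as $X_T$. This yields
\[
T\,\dkl(\Phat_T,\Qtilde^\pm)\le\log\frac{T^2}{\alpha(1-w)^2}\le\log\frac{4n^2T^2}{\alpha^2}.
\]
The function $t\mapsto\log(4n^2t^2/\alpha^2)/t$ is strictly decreasing for $t\ge e$. Averaging as before therefore gives $w\le D\big(P^*,\log(4n^4/\alpha^2)/n\big)$, which implies \eqref{eq:SR-CS} with $C=\log2$.

\end{document}
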